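# Differentially Private Principal Partitions and Minimum $k$-Cut: A Contraction Mechanism Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm, with pure edge-level differential privacy, that approximates the minimum $k$-cut for all $k$ at once. Fix $\eta>0$ and suppose the total edge weight is at most $2^{\mathrm{poly}(n)}$. The algorithm outputs one hierarchy of vertex partitions. With high probability, for every $k$, its partition with $k$ parts costs at most $(2+\eta)\mathsf{OPT}_k+O(k\log n/\varepsilon)$. The efficient algorithm of Chandra, Dinitz, Fan and Zou has ratio $2$ and additive error $\tilde O(k^{1.5}/\varepsilon)$, and it needs approximate privacy. We show that our additive term is optimal on weighted graphs for every $2\le k\le n/2$. Under $(\varepsilon,\delta)$-privacy we also obtain ratio exactly $2$, with an extra $\log(1/\delta)$ factor in the additive term.

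Our tool is the *contraction mechanism*, which makes a long adaptive sequence of merges at the privacy cost of one merge. We also use it to release the whole *principal partition* of a weighted graph, or of any public matroid on $m$ elements with private weights of total at most $2^{\mathrm{poly}(m)}$. In polynomial time and with pure privacy, all densities are estimated within the optimal additive error $O(\log m/\varepsilon)$, with no multiplicative loss.

## 1 Introduction

Splitting a network into weakly connected groups is a basic task in graph analysis, and the edges of the network are often sensitive. For many such tasks, differential privacy [DMNS06] is expensive. Releasing a minimum $s$-$t$ cut or a multiway cut already forces additive error $\Omega(n/\varepsilon)$ [DMN23, CDFZ26].

Minimum $k$-cut is an exception. Extending the case $k=2$ of Gupta et al. [GLM+10], Chandra, Dinitz, Fan and Zou [CDFZ26] showed that error $O(k\log n/\varepsilon)$ is achievable on unweighted graphs. They also showed that pure privacy requires this error for $k\lesssim\sqrt n$. Their pure algorithm takes exponential time, and its $(\varepsilon,\delta)$ variant is polynomial only for constant $k$. For general $k$ they compose $k-1$ private minimum cuts, which gives $2\,\mathsf{OPT}_k+\tilde O(k^{1.5}/\varepsilon)$. Recent private synthetic graphs [EKK+26, LM26] handle all $k$ together, but their additive error is at least linear in $n$, however small $k$ is.

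> *Question 1: Can an efficient private algorithm for minimum $k$-cut have the optimal additive error, together with essentially the best non-private ratio? Can one release do this for every $k$?*

Without privacy, one object does serve every $k$. As the price $\lambda$ varies, the partitions that minimize $\mathrm{cut}(P)-\lambda|P|$ form a nested sequence, called the *principal partition* [Nar91, Fuj09]. It yields a $2$-approximation for each $k$ [NRP96, Bar00, RS08]. The price at which two vertices separate is their *density*. Densities determine the strength of a graph [Cun85], its fractional arboricity and its ideal tree-packing loads [Tho07], and they are defined for every matroid. One edge can change the densities of all pairs, so standard composition gives only polynomial error.

> *Question 2: Can the whole principal partition be released privately and efficiently with logarithmic error?*

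### 1.1 Our results

We answer both questions positively. In this subsection $\varepsilon\le1$, and the total weight has a public upper bound with polynomially many bits. This bound is not needed for privacy.

#### 1.1.1 Private minimum $k$-cut

**Theorem 1 (Informal; see Theorem 16).** *There are polynomial-time algorithms that output nested partitions $\Pi_2,\dots,\Pi_n$, with $|\Pi_k|=k$, such that with high probability, for all $k$:*

1. *under $(\varepsilon,0)$-privacy, and for any fixed $\eta>0$, $\ \mathrm{cut}(\Pi_k)\le(2+\eta)\mathsf{OPT}_k+O(k\log n/\varepsilon)$;*
2. *under $(\varepsilon,\delta)$-privacy with $\delta\le 1/2$, $\ \mathrm{cut}(\Pi_k)\le2\,\mathsf{OPT}_k+O(k\log n\log(1/\delta)/\varepsilon)$.*

Under the Small Set Expansion Hypothesis, every constant ratio below $2$ is NP-hard to achieve [Man17]. An additive term does not help, because the weights can be scaled up. The additive term in the first item is also optimal, whatever the ratio and the running time.

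**Theorem 2 (Informal; see Theorem 19).** *Let $2\le k\le n/2$ and $\delta\le\varepsilon/\sqrt n$. Every $(\varepsilon,\delta)$-private $k$-cut algorithm has expected cost $\Omega(k\log n/\varepsilon)$ on some weighted graph with $\mathsf{OPT}_k=0$.*

| Reference | Privacy | Cost | Efficient? |
|---|---|---|---|
| [CDFZ26], unweighted | pure | $\mathsf{OPT}_k+O(k\log n/\varepsilon)$ | No |
| [CDFZ26], unweighted | approximate | $\mathsf{OPT}_k+O(k\log n/\varepsilon)$ | For constant $k$ |
| [CDFZ26] | approximate | $2\,\mathsf{OPT}_k+\tilde O(k^{1.5}/\varepsilon)$ | Yes |
| Implied by [LM26] | approximate | $(2+\eta)\mathsf{OPT}_k+O(n\log n/\varepsilon)$ | Yes |
| Theorem 1 | approximate | $2\,\mathsf{OPT}_k+O(k\log^2 n/\varepsilon)$ | Yes |
| Theorem 1 | pure | $(2+\eta)\mathsf{OPT}_k+O(k\log n/\varepsilon)$ | Yes |

*Table 1: Private minimum $k$-cut, for fixed $\eta$ and $\delta=1/\mathrm{poly}(n)$.*

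We leave open whether the $\eta$ in the last row can be removed.

#### 1.1.2 Private principal partitions

**Theorem 3 (Informal; see Theorem 14).** *Consider a public integer polymatroid with $m$ elements and rank $\mathrm{poly}(m)$, with private weights on its elements. There is a polynomial-time $(\varepsilon,0)$-private algorithm that, with high probability, estimates every density within additive error $O(\log m/\varepsilon)$. The level sets of the estimates are flats.*

For a graph, the output is a hierarchical clustering in which every pair of vertices merges within $O(\log n/\varepsilon)$ of its true density. This error is optimal already on a star. There the density of each edge is its weight, so the packing bound for histograms applies [HT10].

By comparison, for all-pairs minimum cut values Aamand et al. [ACD+26] obtain error $\tilde O(\sqrt n)$ and prove a lower bound of $\Omega(\log^{3/2}n)$, for constant $\varepsilon$. Densities are therefore strictly easier to release than connectivities.

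#### 1.1.3 The contraction mechanism

The main question of [CDFZ26] is which property of a problem determines how much noise it needs, and where. For the problems studied here, the useful property is monotonicity. Measure the influence of an edge by how much it changes the optimum, subject to the merges made so far. We show that this influence can only grow as merges are made and the price falls. It stays in $[0,1]$, so its increments sum to at most $1$.

Our mechanism accepts each merge with probability exponentially small in the harm it does to the optimum, and these increments control its privacy loss. To turn bounded increments into privacy, we use the set cover analysis of [GLM+10] and the subsampling argument of Ghazi et al. [GKK+24]. Their applications use scores that are sums over records. Our scores are optimal values in which all records interact.

Subsampling causes a multiplicative error. For Theorem 3 we remove it with a second idea: a *shrinking map* on weights, which moves any density threshold to zero without increasing sensitivity.

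## 2 Preliminaries

The input is a vector $w\in\mathbb R_{\ge0}^U$ on a public set $U$ of size $m$. For graphs, $U$ is the set of all pairs from a vertex set of size $n\ge2$. We write $w(F)=\sum_{e\in F}w_e$.

**Definition 4.** Two inputs are *neighboring* if they differ in one coordinate, by at most $1$. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-private* if $\Pr[\mathcal A(w)\in E]\le e^\varepsilon\Pr[\mathcal A(w')\in E]+\delta$ for all neighboring $w,w'$ and all events $E$.

We use post-processing, adaptive composition, group privacy and the Laplace mechanism in their standard forms [DR14]. Running times assume exact arithmetic and exact sampling of Bernoulli, Laplace and Poisson variables. We write $x\sim\mathrm{Poi}(u)$ when the $x_e$ are independent Poisson variables with means $u_e$.

For a vertex partition $P$, let $\mathrm{cut}_w(P)$ be the total weight between different parts. Let $\mathsf{OPT}_k$ be the minimum of $\mathrm{cut}_w(P)$ over partitions into $k$ nonempty parts.

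**Polymatroids.** Let $r:2^U\to\mathbb Z_{\ge0}$ be a public monotone function, given by an oracle, with $r(\emptyset)=0$ and $r(\{e\})\ge1$ for every $e$. Assume that it is submodular:
$$r(X)-r(X\cap Y)\ge r(X\cup Y)-r(Y).\tag{1}$$
Put $R=r(U)$. The *closure* of $A$ is $\mathrm{cl}(A)=\{e:r(A+e)=r(A)\}$, and $A$ is a *flat* if $A=\mathrm{cl}(A)$. Flats are closed under intersection. A flat $Z\supseteq Y$ with $r(Z)-r(Y)\le j$ is the closure of $Y$ together with at most $j$ elements, so there are at most $(m+1)^j$ such flats.

For graphs, $r(F)$ is the size of a spanning forest of $F$. Flats $F$ then correspond to vertex partitions $P$, with $r(F)=n-|P|$ and $\mathrm{cut}_w(P)=w(U\setminus F)$.

**Definition 5 (Principal partition).** For weights $x\ge0$, a set $A\subseteq U$ and a price $\lambda\ge0$, let
$$V_x(A,\lambda)=\max_{F\supseteq A}\ \big(x(F)-\lambda r(F)\big).$$
By (1) the maximizers are closed under union, and the largest one is a flat. For $A=\emptyset$ we denote it by $F_\lambda(x)$. We have $F_0(x)=U$, and we set $F_\lambda(x)=U$ for $\lambda<0$. The *density* of $e$ is $s_x(e)=\max\{\lambda:e\in F_\lambda(x)\}$.

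This maximum exists, because $e\in F_\lambda(x)$ is the closed condition $V_x(\{e\},\lambda)=V_x(\emptyset,\lambda)$. It lies in $[0,x(U)]$, and it is positive when $x_e>0$. Both $V_x$ and $s_x$ can be computed in polynomial time by submodular minimization [Sch00, Fuj09].

**Fact 6.** *Let $F=F_\lambda(x)$, with $\lambda\ge0$.*

- *(a) $x(F\setminus G)\ge\lambda(r(F)-r(G))$ for every $G\subseteq F$.*
- *(b) $x(Z\setminus F)<\lambda(r(Z)-r(F))$ for every $Z\supsetneq F$.*
- *(c) If $x\le x'$ and $\lambda\ge\lambda'\ge0$, then $F\subseteq F_{\lambda'}(x')$. Hence $F=\{e:s_x(e)\ge\lambda\}$ and $s_x\le s_{x'}$.*
- *(d) If $\lambda>0$, then $F\subseteq\mathrm{cl}(\mathrm{supp}\,x)$.*

*Proof.* Parts (a) and (b) hold because $F$ is the largest maximizer. For (c), let $Y=F_{\lambda'}(x')$. By (a) and (1), $x'(F\setminus Y)\ge\lambda'(r(F\cup Y)-r(Y))$, so (b) forces $F\cup Y=Y$. For (d), apply (a) with $G=F\cap\mathrm{supp}\,x$. ∎

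The next lemma is a form of Karger's sampling theorem for matroids [Kar98]; see also Quanrud [Qua24]. It is proved in Appendix B.

**Lemma 7.** *Let $x\sim\mathrm{Poi}(u)$, let $\eta,\beta\in(0,1)$, and let $D\ge8\eta^{-2}\ln(2mR/\beta)$.*

- *(a) Suppose a flat $F$ satisfies $u(F\setminus G)\ge D(r(F)-r(G))$ for all $G\subseteq F$. With probability at least $1-\beta$, every flat $G\subseteq F$ satisfies $x(F\setminus G)\ge(1-\eta)\,u(F\setminus G)$.*
- *(b) With probability at least $1-\beta$, $F_{3D}(x)\subseteq F_D(u)$.*

## 3 The Contraction Mechanism and Its Analysis

### 3.1 Regret and influence

The mechanism maintains a public set $A$ of contracted elements. In a graph, contracting a pair merges the clusters of its endpoints, whether or not the pair is an edge. The *regret* of contracting $e$ is
$$\rho_x(e\mid A,\lambda)=V_x(A,\lambda)-V_x(A+e,\lambda)\ge0.$$
Privacy rests on the following lemma, whose proof is a comparative statics argument in the style of Topkis [Top78].

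**Lemma 8 (Monotone influence).** *Obtain $x'$ from $x$ by adding $c\in[0,1]$ to coordinate $f$. Let $I(A,\lambda)=V_{x'}(A,\lambda)-V_x(A,\lambda)$. Then $0\le I\le1$, and $I(A,\lambda)\le I(B,\mu)$ whenever $A\subseteq B$ and $\lambda\ge\mu\ge0$.*

*Proof.* We have $V_{x'}(A,\lambda)=\max\{V_x(A,\lambda),\,V_x(A+f,\lambda)+c\}$. Hence
$$I(A,\lambda)=\max\{0,\ c-\rho_x(f\mid A,\lambda)\},$$
and it suffices to show $\rho_x(f\mid A,\lambda)\ge\rho_x(f\mid B,\mu)$.

Let $X$ attain $V_x(A+f,\lambda)$ and let $Y$ attain $V_x(B,\mu)$. By (1) and $\lambda\ge\mu$,
$$\lambda r(X\cap Y)+\mu r(X\cup Y)\le\lambda r(X)+\mu r(Y).$$
Moreover $x(X\cap Y)+x(X\cup Y)=x(X)+x(Y)$, while $X\cap Y\supseteq A$ and $X\cup Y\supseteq B+f$. Therefore
$$V_x(A,\lambda)+V_x(B+f,\mu)\ge V_x(A+f,\lambda)+V_x(B,\mu),$$
which is the required inequality. ∎

### 3.2 The contraction mechanism

> **Algorithm 1: The Contraction Mechanism**
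>
> **Input:** weights $x$, public prices $\lambda_1>\dots>\lambda_J>0$, and parameters $\gamma\in(0,1]$, $\beta\in(0,\frac12]$.
>
> Set $A=\emptyset$ and $\ell=\lceil\log_2((R+J)/\beta)\rceil$. For $i=1,\dots,J$:
>
> 1. List each element of $U\setminus\mathrm{cl}(A)$ exactly $\ell$ times, in a fixed order.
> 2. Test the entries in turn, accepting $e$ with probability $\frac12\exp(-\gamma\,\rho_x(e\mid A,\lambda_i))$.
> 3. At the first acceptance, add that element to $A$ and return to step 1.
> 4. If the list ends with no acceptance, output $\hat F_i=\mathrm{cl}(A)$ and move to the next price.

Each acceptance increases $r(A)$. So there are at most $R+J$ lists and at most $T=(R+J)m\ell$ tests. We write
$$\kappa=\gamma^{-1}\ln(T/\beta)\ge1 .$$
This quantity depends on the number of prices but not on their values.

### 3.3 Privacy analysis

**Theorem 9.** *Let $x,x'$ be as in Lemma 8, and let $\mathbb P_x$ be the distribution of the transcript of Algorithm 1 on input $x$.*

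- *(a) $\mathbb P_{x'}(o)\le e^{\gamma}\,\mathbb P_x(o)$ for every transcript $o$.*
- *(b) For every $\delta\in(0,1)$, Algorithm 1 is $(8\gamma\ln(e/\delta),\delta)$-private.*

*Proof.* Fix a transcript. The element $e_t$, the set $A_t$ and the price $\mu_t$ of test $t$ are determined by the earlier outcomes. Put
$$d_t=I(A_t+e_t,\mu_t)-I(A_t,\mu_t)\in[0,1].$$
The acceptance probabilities under $x$ and $x'$ satisfy $q'_t=q_te^{\gamma d_t}$. Let $b_t\in\{0,1\}$ indicate acceptance. By Lemma 8, $I(A_t,\mu_t)$ never decreases, and it grows by at least $d_t$ when $b_t=1$. So on every transcript,
$$\sum_tb_td_t\le1.\tag{2}$$
Rejections are no more likely under $x'$ than under $x$. By (2), acceptances contribute a total factor of at most $e^\gamma$. This proves (a).

For the reverse direction, acceptances are no more likely under $x$ than under $x'$. Since $q_t'\le\frac12$ and $\gamma d_t\le1$, a rejection contributes
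$$\frac{1-q_t}{1-q'_t}\le1+2q_t(e^{\gamma d_t}-1)\le e^{4\gamma q_td_t}.$$
Thus $\mathbb P_x(o)\le e^{4\gamma H}\,\mathbb P_{x'}(o)$, where $H=\sum_tq_td_t$.

Under $\mathbb P_x$, conditioned on the past,
$$\mathbb E[e^{-b_td_t}]=1-q_t(1-e^{-d_t})\le e^{-q_td_t/2}.$$
Hence $\mathbb E\exp(H/2-\sum_tb_td_t)\le1$, and (2) gives $\mathbb E\,e^{H/2}\le e$. By Markov's inequality, $H\le2\ln(e/\delta)$ except with probability $\delta$. Together with (a), this proves (b). ∎

Subsampling turns the one-sided bound (a) into pure privacy. The following is a Poisson version of [GKK+24, Lemma 3.1].

**Corollary 10.** *Draw $x\sim\mathrm{Poi}(u)$ and run Algorithm 1 on $x$ with $\gamma=\ln2$. Let $\mathbb Q_u$ be the distribution of the transcript. If $u\le u'$ and $\tau=\|u'-u\|_1$, then $e^{-\tau}\mathbb Q_u\le\mathbb Q_{u'}\le e^\tau\mathbb Q_u$.*

*Proof.* A sample from $\mathrm{Poi}(u')$ can be written as $x+y$, with $y\sim\mathrm{Poi}(u'-u)$ independent of $x$. The lower bound follows from $\Pr[y=0]=e^{-\tau}$. For the upper bound, Theorem 9(a) gives $\mathbb P_{x+y}\le2^{y(U)}\mathbb P_x$, and $\mathbb E\,2^{y(U)}=e^\tau$. ∎

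### 3.4 Utility analysis

Each accepted element may have regret about $\kappa$. These errors do not accumulate: together they amount to a shift of $\kappa$ in the price.

**Theorem 11.** *With probability at least $1-2\beta$, the following hold for every $i$:*

- *(a) $\hat F_i\subseteq F_{\lambda_i-\kappa}(x)$;*
- *(b) $x(Z\setminus\hat F_i)<\lambda_i(r(Z)-r(\hat F_i))$ for every $Z\supsetneq\hat F_i$.*

*Proof.* The probability of ever accepting a test with regret above $\kappa$ is at most $Te^{-\gamma\kappa}=\beta$. The probability of ever rejecting an entire list that contains an element of regret zero is at most $(R+J)2^{-\ell}\le\beta$. Assume that neither happens.

For (a), we show that $A\subseteq Y:=F_{\lambda-\kappa}(x)$ at all times, where $\lambda$ is the current price. This suffices because $Y$ is a flat. Lowering the price preserves the inclusion, by Fact 6(c).

Suppose that $e\notin Y$ is tested, and let $X$ attain $V_x(A+e,\lambda)$. Put $j=r(X\cup Y)-r(Y)$, so that $j\ge1$. Fact 6(b) gives $x(X\setminus Y)<(\lambda-\kappa)j$. Since $X\cap Y\supseteq A$, inequality (1) gives
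$$\rho_x(e\mid A,\lambda)\ge\lambda\big(r(X)-r(X\cap Y)\big)-x(X\setminus Y)>\kappa j\ge\kappa .$$
So $e$ is rejected.

For (b), every element of the largest maximizer for $V_x(A,\lambda_i)$ has regret zero. When price $\lambda_i$ ends, no such element lies outside $\mathrm{cl}(A)$. The largest maximizer is therefore $\hat F_i$, and (b) follows. ∎

## 4 Private Principal Partitions

### 4.1 Technical overview

Sampling at rate $\varepsilon$ can perturb a density $s$ by about $\sqrt{s/\varepsilon}$, which is too much when $s$ is large. To locate a threshold $a$ accurately, we first scale each weight by $1-a/s_w(e)$ and discard the elements of density at most $a$. It then remains to distinguish weight zero from density $\Omega(\log m/\varepsilon)$, and sampling preserves that distinction.

The scaling factors depend on the data, and one edge can change all of them. We show that the scaled vector nevertheless has $\ell_1$-sensitivity $1$. We then find all thresholds by repeatedly halving the resolution. Each element takes part in four threshold calls per round, and the privacy costs of the rounds form a geometric series.

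### 4.2 The shrinking map and a single threshold

For $a\ge0$, define $\sigma_a(w)\in\mathbb R_{\ge0}^U$ by
$$\sigma_a(w)_e=\begin{cases}w_e\,\big(1-a/s_w(e)\big)&\text{if }s_w(e)>a,\\[2pt]0&\text{otherwise.}\end{cases}$$

**Lemma 12.** *If $w\le w'$, then $\sigma_a(w)\le\sigma_a(w')$ and $\|\sigma_a(w')-\sigma_a(w)\|_1\le\|w'-w\|_1$.*

*Proof.* For $a=0$ the map is the identity, so let $a>0$. Monotonicity follows from Fact 6(c).

Consider $g(t)=\max_F\,(t\,w(F)-r(F))$. It is convex and piecewise linear, with $g(0)=0$ and $g'(t)=w(F_{1/t}(w))$ for all but finitely many $t>0$. An element $e$ lies in $F_{1/t}(w)$ exactly when $t\,s_w(e)\ge1$. Therefore
$$V_w(\emptyset,a)=a\,g(1/a)=a\int_0^{1/a}w(F_{1/t}(w))\,dt=\sum_e\sigma_a(w)_e .$$
By monotonicity, the $\ell_1$ distance equals $V_{w'}(\emptyset,a)-V_w(\emptyset,a)$. This is at most $\|w'-w\|_1$. ∎

> **Algorithm 2: One threshold**
>
> **Input:** weights $w$, a window $[a,b]$ with $0\le a<b$, and $\beta\in(0,\frac12]$.
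>
> 1. Take $\kappa$ for $\gamma=\ln2$ and $J=1$. Let $D=\max\{4\kappa,\ 32\ln(2mR/\beta)\}$.
> 2. Let $u=\frac{D}{b-a}\,\sigma_a(w)$, and draw $x\sim\mathrm{Poi}(u)$.
> 3. Run Algorithm 1 on $x$ with the single price $2\kappa$, and output its flat $\hat F$.

**Lemma 13.** *Algorithm 2 is $(\frac D{b-a},0)$-private, where $D=O(\log(2mR/\beta))$. With probability at least $1-3\beta$, its output satisfies $F_b(w)\subseteq\hat F\subseteq F_a(w)$.*

*Proof.* Neighboring inputs are comparable coordinatewise, so privacy follows from Lemma 12 and Corollary 10.

Assume the conclusion of Theorem 11. By its part (a) and Fact 6(d),
$$\hat F\subseteq F_\kappa(x)\subseteq\mathrm{cl}(\mathrm{supp}\,x)\subseteq F_a(w).$$

Now let $F=F_b(w)$. On $F$ we have $\sigma_a(w)\ge(1-a/b)\,w$. So Fact 6(a) gives $u(F\setminus G)\ge D(r(F)-r(G))$ for all $G\subseteq F$. Apply Lemma 7(a) with $\eta=\frac12$, and take $G=F\cap\hat F$. Using (1), we get
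$$x(F\setminus\hat F)\ge\tfrac D2\big(r(F)-r(F\cap\hat F)\big)\ge2\kappa\big(r(F\cup\hat F)-r(\hat F)\big).$$
Theorem 11(b) now forces $F\subseteq\hat F$. ∎

### 4.3 All thresholds

For flats $A\subseteq B$, the *minor* $B/A$ has ground set $B\setminus A$, rank function $X\mapsto r(A\cup X)-r(A)$, and the weights inherited from $w$. It satisfies the assumptions of Section 2. Two properties follow from the definitions.

- If $X$ is a flat of $B/A$, then $A\cup X$ is a flat of the original polymatroid.
- If $A\subseteq F_\lambda(w)\subseteq B$, then the principal flat of $B/A$ at price $\lambda$ is $F_\lambda(w)\setminus A$.

When we run Algorithm 2 on a minor, we keep the original $m$ and $R$ as upper bounds in its parameters.

> **Algorithm 3: Private principal partition**
>
> Let $t=\lceil\log_2W\rceil$. All calls to Algorithm 2 use failure parameter $\beta/(12m(t+1))$, and $D$ is the corresponding value. Set $h_*=8D/\varepsilon$, $h=2^th_*$, and $z(e)=0$ for all $e$. Repeat $t$ times:
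>
> 1. For each integer $j\ge0$, let $A_j=\{e:z(e)\ge j+1\}$ and $B_j=\{e:z(e)\ge j-1\}$.
> 2. For $i\in\{2j,2j+1\}$, run Algorithm 2 on $B_j/A_j$ with window $[ih/2,(i+1)h/2]$. Let $H_i$ be the union of its output with $A_j$. If $A_j=B_j$, make no call and let $H_i=A_j$.
> 3. Replace $z(e)$ by the largest $i\ge1$ with $e\in H_i$, or by $0$ if there is none. Halve $h$.
> 4. If some set $\{e:z(e)\ge j\}$ is not a flat, stop and output $\hat s\equiv0$.
>
> **Output:** $\hat s(e)=z(e)\,h_*$.

**Theorem 14.** *Let $\varepsilon\in(0,1]$, $\beta\in(0,\frac12]$ and $W\ge1$. Algorithm 3 is $(\varepsilon,0)$-private and runs in time $\mathrm{poly}(m,R,\log(W/\beta))$. Every set $\{e:\hat s(e)\ge\lambda\}$ is a flat. If $w(U)\le W$, then with probability at least $1-\beta$,*
$$\hat s(e)\le s_w(e)<\hat s(e)+\Delta\quad\text{for all }e,\qquad\text{where }\ \Delta=O\!\left(\frac1\varepsilon\log\frac{mR\ln(3W)}\beta\right).$$

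*Proof.* An element $e$ lies in $B_j\setminus A_j$ only for $j\in\{z(e),z(e)+1\}$. So it takes part in four calls per round, and its new label is determined by its old label and these calls. There are at most $4m$ calls per round, which gives the running time. Step 4 ensures that the level sets are flats.

*Privacy.* The minors of a round are determined by earlier outputs, and a call reads only the weights on its own ground set. The window widths over the rounds are $2^{t-1}h_*,\dots,2h_*,h_*$. By Lemma 13, changing one weight costs at most $\sum_{i\ge0}4D/(2^ih_*)=\varepsilon$ in total.

*Utility.* All calls succeed with probability at least $1-\beta$. On this event, we show that the level sets of $z$ remain flats and that
$$z(e)\,h\le s_w(e)<(z(e)+2)\,h\quad\text{for all }e.\tag{3}$$
This holds initially, since $s_w(e)\le W\le h$.

Given (3), we have $A_j\subseteq F_{(j+1)h}(w)\subseteq F_{jh}(w)\subseteq B_j$. So the minor $B_j/A_j$ has the correct principal flats throughout both of its windows. Lemma 13 shows that each $H_i$ is a flat with
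$$F_{(i+1)h/2}(w)\subseteq H_i\subseteq F_{ih/2}(w).$$
The same holds trivially when $A_j=B_j$. The $H_i$ are therefore nested, and for $i\ge1$ they are the level sets of the new labels. The displayed inclusions give (3) at resolution $h/2$. After the last round we may take $\Delta=2h_*$. ∎

**Remark 15.** Theorem 14 also gives a private preprocessing step for other cut problems. Given a public bound $C$, contract the flat $\{e:\hat s(e)>C\}$ of the input graph. On the success event, Fact 6(a) shows that no partition of cost at most $C$ separates a contracted pair. At most $n-r(F_{C+\Delta}(w))$ vertices remain. If the optimum is at most $C$, this number can replace $n$ in the additive errors for minimum $s$-$t$ cut and multiway cut in [DMN23, CDFZ26].

## 5 Private Minimum $k$-Cut

In this section we prove the following theorem and the matching lower bound.

**Theorem 16.** *Let $\varepsilon\in(0,1]$, let $\eta,\delta,\beta\in(0,\frac12]$, and let $W\ge1$ be public. Put $L=\ln(n\ln(3W)/\beta)$. Algorithm 4 runs in time $\mathrm{poly}(n,\log(W/\beta))$ and outputs nested partitions $\Pi_2,\dots,\Pi_n$ with $|\Pi_k|=k$. Its pure version is $(\varepsilon,0)$-private, and its approximate version is $(\varepsilon,\delta)$-private. If $w(U)\le W$, then with probability at least $1-7\beta$, for all $k$,*
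$$\mathrm{cut}_w(\Pi_k)\le\begin{cases}(2+8\eta)\,\mathsf{OPT}_k+O\big(kL/(\eta^2\varepsilon)\big)&\text{(pure version)},\\[2pt]2\,\mathsf{OPT}_k+O\big(kL\log(1/\delta)/\varepsilon\big)&\text{(approximate version)}.\end{cases}$$

### 5.1 Technical overview

Accurate densities alone do not give cheap cuts. In a clique all densities are equal, so the guarantee of Theorem 14 allows a bisection. We therefore use Theorem 11 directly, since its part (b) controls the weight left between the clusters.

One run of the contraction mechanism with falling prices gives a chain of partitions, each nearly optimal for its price. The chain may skip a given $k$. As in [Bar00, RS08], we fill the gap by splitting off the lightest parts of the next finer partition. An edge contributes to the relevant degrees at only one level of the chain, so all of them can be released together.

### 5.2 The algorithm

Let $J=\lceil2n\ln(3W/\beta)\rceil+1$ and $D=8\eta^{-2}\ln(2mR/\beta)$. The two versions use the following parameters. In both, $\kappa=O(L/\gamma)$.

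| Version | $x$ | $\gamma$ | $\lambda_*$ |
|---|---|---|---|
| pure | $\mathrm{Poi}(\varepsilon w/2)$ | $\ln2$ | $\kappa+3D$ |
| approximate | $w$ | $\varepsilon/(16\ln(e/\delta))$ | $\kappa$ |

> **Algorithm 4: Private $k$-cuts for all $k$**
>
> 1. Run Algorithm 1 on $x$ with prices $\lambda_i=\lambda_*(1+1/n)^{J-i}$, for $i=1,\dots,J$. Let $Q_i$ be the partition given by $\hat F_i$. Let $Q_0$ be the partition into singletons, and let $Q_{J+1}$ have a single part.
> 2. For $0\le i\le J$, consider each part $C$ of $Q_{i+1}$ that contains at least two parts of $Q_i$. For each of these parts $S$, let $d(S)$ be the $w$-weight between $S$ and $C\setminus S$. Release $\hat d(S)=d(S)+\mathrm{Lap}(4/\varepsilon)$.
> 3. In each such $C$, set aside one part with the largest $\hat d$. The others are the *candidates* of level $i$. There are $|Q_i|-|Q_{i+1}|$ of them.
> 4. For each $k\ge2$, find $i$ with $|Q_{i+1}|<k\le|Q_i|$. Form $\Pi_k$ from $Q_{i+1}$ by splitting off the $k-|Q_{i+1}|$ candidates of level $i$ with the smallest $\hat d$.

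The outputs are nested and have the required sizes. The algorithm makes polynomially many tests, each in polynomial time.

### 5.3 Privacy analysis

In the pure version, step 1 is $(\varepsilon/2,0)$-private by Corollary 10. In the approximate version, it is $(\varepsilon/2,\delta)$-private by Theorem 9(b).

Given the chain, the endpoints of an edge merge at exactly one level. The edge therefore contributes to exactly two values $d(S)$, and step 2 is $(\varepsilon/2,0)$-private. The remaining steps are post-processing.

### 5.4 Utility analysis

We assume three events, which together fail with probability at most $4\beta$.

- The conclusion of Theorem 11 holds.
- We have $x(U)\le W/\beta$. This follows from Markov's inequality.
- Each of the at most $2(n-1)$ Laplace variables has magnitude at most $\xi=(4/\varepsilon)\ln(2n/\beta)$.

The choice of $J$ gives $\lambda_1-\kappa\ge\lambda_*(3W/\beta-1)>x(U)$. Hence $Q_1=Q_0$, by Theorem 11(a).

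Fix $k$, and let $i\ge1$ be its level in step 4. Write $Q=Q_i$ and $Q'=Q_{i+1}$. Choose $\theta\in(0,1]$ with $\theta|Q|+(1-\theta)|Q'|=k$. For a weight vector $y$, let
$$\Lambda_y=\theta\,\mathrm{cut}_y(Q)+(1-\theta)\,\mathrm{cut}_y(Q').$$

**Lemma 17.** $\ \mathrm{cut}_w(\Pi_k)\le2(1-\frac1n)\,\Lambda_w+2k\xi$.

*Proof.* Suppose a part $C$ of $Q'$ contains $j\ge2$ parts of $Q$. The total $\hat d$ of its candidates is at most
$$\Big(1-\frac1j\Big)\sum_{S\subseteq C}\hat d(S)\le\Big(1-\frac1n\Big)\sum_{S\subseteq C}d(S)+(j-1)\xi .$$
The values $d(S)$ at this level sum to $2(\mathrm{cut}_w(Q)-\mathrm{cut}_w(Q'))$. Step 4 takes the lightest $\theta$ fraction of the candidates, and each has $d(S)\le\hat d(S)+\xi$. Therefore
$$\mathrm{cut}_w(\Pi_k)\le\mathrm{cut}_w(Q')+2\Big(1-\frac1n\Big)\theta\,\big(\mathrm{cut}_w(Q)-\mathrm{cut}_w(Q')\big)+2(k-|Q'|)\xi .$$
The lemma follows because $2(1-\frac1n)\ge1$. ∎

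**Lemma 18.** *For every partition $P^*$ with $k$ parts, $\ \Lambda_x\le(1+\frac1n)\big(\mathrm{cut}_x(P^*)+\kappa k\big)+\lambda_*k$.*

*Proof.* Put $K=\mathrm{cut}_x(P^*)+\kappa k$ and $\lambda_{J+1}=0$. We claim that
$$\mathrm{cut}_x(Q_j)\le K+\lambda_j(|Q_j|-k)\qquad\text{for }1\le j\le J+1.\tag{4}$$
This is trivial for $j=J+1$. Otherwise let $\mu=\lambda_j-\kappa\ge0$, and let $P$ be the partition given by $F_\mu(x)$. Then $P$ minimizes $\mathrm{cut}_x(P)-\mu|P|$. By Theorem 11(a), $Q_j$ refines $P$. Theorem 11(b) then gives the first inequality in
$$\mathrm{cut}_x(Q_j)-\lambda_j|Q_j|\le\mathrm{cut}_x(P)-\lambda_j|P|\le\mathrm{cut}_x(P)-\mu|P|\le\mathrm{cut}_x(P^*)-\mu k .$$
This proves (4).

Average (4) over $j=i$ and $j=i+1$, with weights $\theta$ and $1-\theta$. Since $\theta(|Q|-k)=(1-\theta)(k-|Q'|)$, we obtain
$$\Lambda_x\le K+(\lambda_i-\lambda_{i+1})(k-|Q'|).$$
The prices satisfy $\lambda_i-\lambda_{i+1}\le\lambda_{i+1}/n+\lambda_*$. Cuts are nonnegative, so (4) for $j=i+1$ also gives $\lambda_{i+1}(k-|Q'|)\le K$. Thus $\Lambda_x\le K+K/n+\lambda_*k$. ∎

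*Proof of Theorem 16.* Only the cost bounds remain. For each $k$, fix a minimum $k$-cut $P_k^*$ of $w$.

In the approximate version $x=w$. Since $(1-\frac1n)(1+\frac1n)\le1$, Lemmas 17 and 18 give
$$\mathrm{cut}_w(\Pi_k)\le2\,\mathsf{OPT}_k+4k\kappa+2k\xi,$$
as required.

In the pure version, let $u=\varepsilon w/2$ and $Y=F_D(u)$. We assume three more events, each of which fails with probability at most $\beta$. The first two are the conclusions of Lemma 7, with part (a) applied to $Y$; its hypothesis holds by Fact 6(a). The third is that, for all $k$,
$$\mathrm{cut}_x(P_k^*)\le(1+\eta)\,\mathrm{cut}_u(P_k^*)+\eta^{-1}\ln(n/\beta).\tag{5}$$
To see (5), note that a Poisson variable $X$ with mean $\nu$ satisfies $\mathbb E\,e^{\eta X}\le e^{\eta(1+\eta)\nu}$. Then apply Markov's inequality and a union bound over $k$.

For $1\le j\le J$, we have $\hat F_j\subseteq F_{3D}(x)\subseteq Y$. Fact 6(b) gives $u(U\setminus Y)\le D(R-r(Y))\le D|Q_j|$. Lemma 7(a) then gives
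$$\mathrm{cut}_u(Q_j)=u(U\setminus Y)+u(Y\setminus\hat F_j)\le D|Q_j|+\frac{\mathrm{cut}_x(Q_j)}{1-\eta}.$$
The same bound is trivial for $Q_{J+1}$. Averaging, $\Lambda_u\le Dk+\Lambda_x/(1-\eta)$. Combine this with Lemma 18 and (5), and multiply by $2/\varepsilon$:
$$\Lambda_w\le\Big(1+\frac1n\Big)\frac{1+\eta}{1-\eta}\,\mathsf{OPT}_k+O\Big(\frac{kL}{\eta^2\varepsilon}\Big).$$
Since $\frac{1+\eta}{1-\eta}\le1+4\eta$, Lemma 17 completes the proof. ∎

### 5.5 Information-theoretic lower bound

The lower bound of [CDFZ26] uses unweighted graphs, and it covers pure privacy with $k\lesssim\sqrt n$. Weighted forests let us cover approximate privacy and all $k\le n/2$.

**Theorem 19.** *Let $n$ be sufficiently large, $2\le k\le n/2$, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/\sqrt n$. For every $(\varepsilon,\delta)$-private algorithm that outputs a partition into $k$ nonempty parts, there is a weighted $n$-vertex graph with $\mathsf{OPT}_k=0$ on which its expected cost is $\Omega(k\log n/\varepsilon)$.*

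*Proof.* All edges below have weight $\omega=\lfloor\ln n/(4\varepsilon)\rfloor$.

We use the following guessing bound. Let $N\ge\sqrt n$, and let each of $G_1,\dots,G_N$ differ from a common graph $G_0$ in one edge. Suppose a fixed rule turns the output into a list of at most four indices. Choose $a\in[N]$ uniformly and run the algorithm on $G_a$. Comparing with $G_0$ by group privacy,
$$\Pr[a\text{ is listed}]\le e^{\varepsilon\omega}\Big(\frac4N+\omega\delta\Big)\le\frac{4+\frac14\ln n}{n^{1/4}}\le\frac1{10}.\tag{6}$$

*Case $k\le\sqrt n$.* Start with a star. Choose $k-1$ disjoint groups of $N=\lfloor\frac{n-1}{k-1}\rfloor\ge\sqrt n$ leaves each. In each group, isolate one uniformly random leaf, independently across groups. The resulting graph has $k$ components.

From each of the $k-1$ output parts that avoid the center, take the vertex of smallest index as its representative. Each representative that is not isolated accounts for a distinct cut edge. At most $(k-1)/5$ groups contain five or more representatives.

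For a fixed group, condition on the choices in the other groups. List its representatives if there are at most four, and list nothing otherwise. By (6), its isolated leaf is listed with probability at most $1/10$. The expected number of cut edges is thus at least $(k-1)(1-\frac15-\frac1{10})$.

*Case $k>\sqrt n$.* Take $k$ hubs and $k$ leaves, and join each leaf to an independent, uniformly random hub. Join the other $n-2k$ vertices to the first hub. Again there are $k$ components.

Call an output part *small* if it contains between one and four hubs. Define three counts:

- $n_0$, the number of parts with no hub;
- $n_1$, the number of hubs chosen by none of the $k$ leaves;
- $n_2$, the number of those leaves that lie in a small part together with their own hub.

Each part with no hub accounts for a distinct cut edge, so at least $n_0$ edges are cut.

There are also at least $\frac45k-n_0$ small parts. All but $n_1$ of them contain a hub chosen by some leaf. The edge of that leaf is cut unless the leaf is counted by $n_2$. So at least $\frac45k-n_0-n_1-n_2$ edges are cut.

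Averaging the two bounds, at least $\frac12(\frac45k-n_1-n_2)$ edges are cut. We have $\mathbb E\,n_1\le k/e$. To bound $n_2$, fix a leaf, condition on the choices of the others, and let $G_0$ omit its edge. List the hubs in its part if that part is small. Then (6) gives $\mathbb E\,n_2\le k/10$. The expected number of cut edges is therefore at least $k/7$.

In both cases, some graph in the support has expected cost $\Omega(k\omega)$. ∎

## Appendix A: Additional Related Work

Ghazi et al. [GKK+24] prove one-sided privacy for repeated threshold tests whose scores are monotone and have bounded realized sensitivity. Lemma 8 establishes these two conditions for the negated regret, and Theorem 9(a) then follows their argument.

Aamand et al. [ACD+26] also build a hierarchy by merging clusters under a falling threshold. They test connectivities with the sparse vector technique, and composition over the $n-1$ merges is the source of their $\sqrt n$ factor.

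Kaplan et al. [KMM+25] approximate the span of a set of vectors under approximate privacy, and note that their method extends to matroids. Their setting allows an unbounded ground set, which ours does not. Private algorithms for core numbers and densest subgraphs [DLR+22] concern densities defined by counting vertices. The graph densities studied here are defined by rank and reflect global connectivity.

## Appendix B: Missing Proofs

*Proof of Lemma 7.* Let $L_0=\ln(2mR/\beta)$ and $M=R(m+1)\le e^{L_0}$.

(a) We first show that for each integer $j\ge1$, at most $M^j$ flats $G\subseteq F$ have $u(F\setminus G)\le jD$.

Start with $H=\emptyset$. While $c=r(F)-r(H)$ exceeds $j$, draw $e\in F\setminus H$ with probability proportional to $u_e$, and replace $H$ by $\mathrm{cl}(H+e)$. Then draw $j$ symbols uniformly from $U\cup\{\text{blank}\}$. Output the closure of $H$ together with the non-blank symbols.

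Fix a flat $G$ as above. Since $u(F\setminus H)\ge cD$, a draw in the first phase falls outside $G$ with probability at most $j/c$. The value of $c$ strictly decreases with each draw. So $H\subseteq G$ holds at the end of that phase with probability at least $\prod_{c=j+1}^R(1-j/c)\ge R^{-j}$. Given this, the output equals $G$ with probability at least $(m+1)^{-j}$. Every such $G$ is thus output with probability at least $M^{-j}$, which proves the count.

Every flat $G\subsetneq F$ has $u(F\setminus G)\in[jD,(j+1)D)$ for some $j\ge1$, and at most $M^{2j}$ flats fall in that range. By the Poisson lower tail bound, each violates the conclusion with probability at most $e^{-\eta^2jD/2}\le e^{-4jL_0}$. The total failure probability is at most $\sum_{j\ge1}e^{-2jL_0}\le\beta$.

(b) Let $Y=F_D(u)$. By Fact 6(b), a flat $Z\supsetneq Y$ with $r(Z)-r(Y)=j$ has $u(Z\setminus Y)<Dj$. Hence
$$\Pr[x(Z\setminus Y)\ge3Dj]\le e^{(e-1)Dj-3Dj}\le e^{-Dj}.$$
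There are at most $(m+1)^j$ such flats for each $j\ge1$. So with probability at least $1-\beta$, none of these events occurs.

Let $X=F_{3D}(x)$. Fact 6(a) and (1) give $x(X\setminus Y)\ge3D(r(X\cup Y)-r(Y))$. If $X\not\subseteq Y$, then the event for $Z=\mathrm{cl}(X\cup Y)$ would occur. Therefore $X\subseteq Y$. ∎
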